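\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Clustering Decays Exponentially with the Dimension: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering is one of the main signs of a latent geometry in a network. Friedrich, G\"obel, Katzmann and Schiller showed that it also limits the dimension of this geometry: the clustering coefficient of a geometric inhomogeneous random graph on $n$ vertices decays exponentially in the dimension $d$, under every $L_p$-norm, as long as $d=o(\log n)$. Their proof requires a detailed study of the coordinates of a random point in an $L_p$-ball.

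We give a short, self-contained proof that treats all $p\in[1,\infty]$ at once. It derives the scarcity of triangles from H\"older's inequality and the fact that the map $x\mapsto 2x$ expands volume by a factor exponential in $d$. A union bound and a variance estimate then yield the theorem. The resulting rate of decay is explicit, independent of $p$, and valid for all $d\le\frac12\log n$.
\end{abstract}

\section{Introduction}

Many networks are well described by placing their vertices in a geometric space and joining those that lie close together. The experiments of \citet{ABS} indicate that very few dimensions suffice for this. \citet{FGKS} offered an explanation: real networks are clustered, whereas a standard geometric model loses its clustering exponentially fast as the dimension grows. In this article we give a simpler proof of their main theorem. We first recall the model and the statistic involved.

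\paragraph{Geometric inhomogeneous random graphs.}
The GIRG model is due to \citet{BKL}, and we use the same version as \citet{FGKS}. Fix constants $\beta>2$ and $w_0,\lambda>0$. For $p\in[1,\infty]$ and a point $x$ of the torus $\T^d=\R^d/\mathbb{Z}^d$, let $\|x\|_p$ be the $L_p$-norm of $(|x(1)|_C,\dots,|x(d)|_C)$, where $|\cdot|_C$ is the distance to the nearest integer. The graph $G=(V,E)$ has $n$ vertices. Each vertex $v$ receives a uniform position $x_v\in\T^d$ and a Pareto weight $w_v$, with $\Pr[w_v>w]=(w/w_0)^{1-\beta}$ for $w\ge w_0$. All these choices are independent. Distinct vertices $u,v$ are adjacent, written $u\sim v$, if $\|x_u-x_v\|_p\le t_{uv}$, where $t_{uv}$ is the radius of the ball in $\T^d$ that has volume
\[
  \min\Big\{1,\frac{\lambda w_uw_v}{n}\Big\}.
\]

\paragraph{Triangles and clustering coefficient.}
The local clustering coefficient $\CC_G(v)$ is the fraction of pairs of neighbours of $v$ that are adjacent, with $\CC_G(v)=0$ if $\deg(v)<2$. The clustering coefficient of the graph is
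\[
  \CC(G)=\frac1n\sum_{v\in V}\CC_G(v).
\]
For every fixed dimension it stays bounded away from zero as $n$ grows \citep{Keusch}. The question is how it depends on $d$.

\subsection{An upper bound on the clustering coefficient of GIRGs}

We prove Theorem~1 of \citet{FGKS} in the following explicit form. Their statement is the final sentence.

\begin{theorem}\label{thm:main}
Let $c=\frac{\beta-2}{64(\beta+2)}$. There are constants $C,n_0$ and a sequence $\varepsilon_n\to0$, depending only on $\beta,w_0,\lambda$, such that for all $n\ge n_0$, all $1\le d\le\frac12\log n$ and all $p\in[1,\infty]$,
\[
  \E[\CC(G)]\le Ce^{-cd}
  \qquad\text{and}\qquad
  \Pr\big[\,|\CC(G)-\E[\CC(G)]|\ge\varepsilon_n\big]\le\varepsilon_n .
\]
In particular, for $d=o(\log n)$ we have $\CC(G)=\exp(-\Omega_d(d))+o(1)$ asymptotically almost surely.
\end{theorem}

The main difficulty is to show that two random points of a ball are exponentially unlikely to be within one radius of each other. This probability can be computed for the Euclidean ball \citep{DC} and for the cube \citep{Cliques}. For general finite $p$, \citet{FGKS} split a random point into its norm and direction, represent the direction by independent $\chi_p$-distributed coordinates, and derive tail bounds for these. They then estimate separately the coordinates in which the two points have equal and opposite signs. The case $p=\infty$ has its own proof.

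We use none of these steps. By the Cauchy--Schwarz inequality, triangles in a ball $B$ are controlled by its \emph{additive energy}, the volume of the set of triples $x,y,z\in B$ with $x+y+z\in B$. We bound the energy by one application of H\"older's inequality to functions of the three sums $x+y$, $x+z$ and $y+z$. The exponential gain comes from the factor $2$ in
\[
  (x+y)+(x+z)-(y+z)=2x .
\]
The norm enters only through its comparison with the $L_1$- and $L_\infty$-norms, and no formula for the volume of an $L_p$-ball is needed.

The argument takes place on the torus itself, which matters at the upper end of the range $d=o(\log n)$. The full version of \citet{FGKS} assumes that the relevant balls have radius at most $1/4$, so as to treat them as subsets of $\R^d$. For $p=1$, however, the ball of radius $1/4$ has volume $2^{-d}/d!$, so every $t_{uv}$ exceeds $1/4$ once $d=\omega(\log n/\log\log n)$. Our proof covers this range without a separate case.

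The passage from balls to the graph is also shorter. As the average degree is bounded, we can afford to bound $\CC_G(v)$ by the indicator that $v$ lies in a triangle, and so we never condition on edges. Concentration follows from the Efron--Stein inequality applied to the whole graph. This replaces the truncation at $n^{1/8}$, the bounds on the maximum degree and the method of typical bounded differences. We keep two ideas from \citet{FGKS}: cutting the weights at a level exponential in $d$, and using that a vertex affects only the local coefficients of itself and its neighbours, where they in turn follow \citet{Keusch}.

\paragraph{Related inequalities.}
In $\R^d$, the exponential bound for triangles follows from the sharp Young inequality of \citet{Beckner} and \citet{BL}; see \citet{ABV} for distances in the unit ball of an arbitrary norm. The closest precedent for our argument is the work of \citet[Section~2]{Manners}. He bounds the Gowers $U^3$-norm through a substitution of determinant $\pm2^d$. Combined with an inequality of \citet[Proposition~35]{Shkredov}, this bounds the energy of a set of volume $b$ in $\R^d$ by $2^{-d/4}b^3$. Manners also shows that the corresponding gain in $\mathbb{Z}^d$ is governed by the distribution of the set modulo $2$. The idea of gaining from this determinant is therefore not ours. What we add is the direct H\"older argument of Lemma~\ref{lem:triangle}, which needs neither the $U^3$-norm nor Shkredov's inequality, and the estimate for balls of the torus in Lemma~\ref{lem:doubling}. No result mentioned in this paragraph is used below.

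\subsection{Future work}

We have not optimised the constant $c$. For $p=\infty$, \citet{FGKS} give much better rates, as well as a test for the dimension, and we do not reprove these further results. It would be interesting to determine the best rate as a function of $p$ and $\beta$. Another question is whether an equally short argument covers all dimensions. It would need a new ingredient, since Lemma~\ref{lem:doubling} fails for cubes of volume larger than $2^{-d}$.

\section{Preliminaries}

Logarithms are natural, and $d^{1/\infty}=1$. The symbol $\Omega_d(d)$ stands for a quantity that is at least a positive constant times $d$ for all large $d$, while $o(1)$ refers to $n\to\infty$. An event holds asymptotically almost surely if it has probability $1-o(1)$. We write $\nu$ for Lebesgue measure on $\T^d$ and its powers. Integrals without a stated domain are over $\T^d$.

\subsection{Probabilistic tools}

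We use two textbook inequalities.

\begin{theorem}[{\citealp[Theorem~2]{Hoeffding}}]\label{thm:hoeffding}
If $S$ is a sum of $d$ independent random variables with values in $[0,a]$, then $\Pr[S\le\E[S]-t]\le\exp(-2t^2/(da^2))$ for all $t>0$.
\end{theorem}

\begin{theorem}[{Efron--Stein inequality; \citealp[Theorem~3.1]{BLM}}]\label{thm:es}
Let $Z,Z_1,\dots,Z_n$ be bounded measurable functions of independent random variables $X_1,\dots,X_n$, where $Z_i$ does not depend on $X_i$. Then $\Var[Z]\le\sum_{i=1}^n\E[(Z-Z_i)^2]$.
\end{theorem}

\subsection{Basic properties of the model}

The mean weight $m=w_0(\beta-1)/(\beta-2)$ is finite. Integrating the Pareto density gives, for $L\ge1$,
\begin{equation}\label{eq:pareto}
  \Pr[w_v>Lw_0]=L^{1-\beta}
  \qquad\text{and}\qquad
  \E[w_v\one(w_v>Lw_0)]=mL^{2-\beta}.
\end{equation}

By a \emph{ball} we mean a set $B=\{x\in\T^d:\|x\|_p\le r\}$ with $0\le r\le d^{1/p}/2$. Balls are nested, they satisfy $B=-B$, and there is exactly one of each volume in $[0,1]$. The power mean inequality gives
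\begin{equation}\label{eq:norms}
  d^{-1}\|x\|_1\le d^{-1/p}\|x\|_p\le\|x\|_\infty .
\end{equation}
Finally, if $x$ is uniform on $\T^d$, then so are $-x$, $2x$ and every translate of $x$.

\section{Upper bound on the clustering coefficient}

We first reduce the problem to a bound on the expectation. We then estimate the probability of a triangle and deduce Theorem~\ref{thm:main}.

\subsection{Reduction to the expectation}

\begin{lemma}\label{lem:variance}
We have $\Var[\CC(G)]\to0$ as $n\to\infty$, uniformly in $d$ and $p$.
\end{lemma}

\begin{proof}
Let $Z=n\,\CC(G)$, and let $Z_v$ be the sum of the local clustering coefficients in $G-v$, which does not depend on $(x_v,w_v)$. Deleting $v$ affects only the terms of $v$ and its neighbours, so $|Z-Z_v|\le1+\deg(v)$. Given $(x_v,w_v)$, the degree of $v$ is binomial with some mean $\mu\le\min\{n,\lambda mw_v\}$. By Theorem~\ref{thm:es} and the symmetry between the vertices,
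\[
  \Var[\CC(G)]\le\frac{\E[(1+\deg(v))^2]}{n}
  \le\frac{\E[1+3\mu+\mu^2]}{n}
  \le\frac{1+3\lambda m^2}{n}
   +\E\Big[\lambda mw_v\min\Big\{1,\frac{\lambda mw_v}{n}\Big\}\Big].
\]
The right-hand side involves neither $d$ nor $p$. It tends to zero by dominated convergence, as $w_v$ has finite mean.
\end{proof}

\subsection{Triangles under general $L_p$-norms}

In $\R^d$, replacing $f(x)$ by $f(2x)$ divides the integral by $2^d$. On the whole torus nothing is gained, because doubling is $2^d$-to-one. A ball of small volume, however, contains only an exponentially small fraction of the preimages of any point.

\begin{lemma}\label{lem:doubling}
If $B$ is a ball with $\nu(B)\le4^{-d}$, then for every measurable $f\colon\T^d\to[0,\infty)$,
\[
  \int_Bf(2x)\dd x\le e^{-d/8}\int f(x)\dd x .
\]
\end{lemma}

\begin{proof}
Write the radius of $B$ as $\rho d^{1/p}$. By \eqref{eq:norms}, $B$ contains the cube $\{\|x\|_\infty\le\rho\}$ of volume $(2\rho)^d$, so $\rho\le1/8$. By \eqref{eq:norms} again, every point of $B$ has $L_1$-norm at most $d/8$.

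Fix $x\in\T^d$ and let $h$ be uniform on $\{0,\frac12\}^d$. The $d$ variables $|x(i)+h(i)|_C$ are independent and lie in $[0,\frac12]$. Each has mean $\frac14$, since $|a|_C+|a+\frac12|_C=\frac12$ for all $a$. Theorem~\ref{thm:hoeffding} yields
\[
  \Pr[x+h\in B]\le\Pr\big[\|x+h\|_1\le d/8\big]\le e^{-d/8}.
\]
As $2h=0$ in $\T^d$, substituting $x+h$ for $x$ and averaging over $h$ gives
\[
  \int_Bf(2x)\dd x=\int\Pr[x+h\in B]\,f(2x)\dd x
  \le e^{-d/8}\int f(2x)\dd x=e^{-d/8}\int f(x)\dd x.\qedhere
\]
\end{proof}

The next lemma turns this gain into a bound for triangles.

\begin{lemma}\label{lem:triangle}
Let $B$ be a ball of volume $b\le4^{-d}$. The probability that three independent uniform points of $\T^d$ have all their pairwise differences in $B$ is at most $e^{-d/64}b^2$.
\end{lemma}

\begin{proof}
Let $g(s)=\nu(\{x\in B:s-x\in B\})$, so that $\int g=b^2$. Translating one of the three points to the origin shows that the probability in question is $\int_Bg$. Consider the set
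\[
  Q=\{(x,y,z)\in B^3:x+y+z\in B\}
\]
and the functions $g_1=g(x+y)$, $g_2=g(x+z)$ and $g_3=g(y+z)$ on it.

Once $s=x+y$ is fixed, membership in $Q$ means that $x,s-x\in B$ and $z,s+z\in B$. Since $B=-B$, each of $x$ and $z$ ranges over a set of volume $g(s)$. Therefore $g_1>0$ almost everywhere on $Q$, and
\begin{equation}\label{eq:Q}
  \nu(Q)=\int g^2,
  \qquad
  \int_Q\frac1{g_1}=\int_{\{g>0\}}\frac{g^2}{g}=b^2 .
\end{equation}
The same holds for $g_2$ and $g_3$, because $Q$ is symmetric in $x,y,z$.

Next, drop every constraint except $x\in B$, and substitute $s=x+y$ and $t=x+z$ for $y$ and $z$. Lemma~\ref{lem:doubling}, applied to $f(u)=g(s+t-u)$, gives
\begin{equation}\label{eq:product}
  \int_Qg_1g_2g_3\le\iint g(s)g(t)\Big(\int_Bg(s+t-2x)\dd x\Big)\dd s\dd t\le e^{-d/8}b^6 .
\end{equation}
By H\"older's inequality with four equal exponents, \eqref{eq:Q} and \eqref{eq:product},
\[
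  \int g^2=\int_Q\Big(g_1g_2g_3\cdot\frac1{g_1}\cdot\frac1{g_2}\cdot\frac1{g_3}\Big)^{1/4}
  \le\big(e^{-d/8}b^6\cdot b^2\cdot b^2\cdot b^2\big)^{1/4}=e^{-d/32}b^3 .
\]
The Cauchy--Schwarz inequality now shows that $\int_Bg\le\big(b\int g^2\big)^{1/2}\le e^{-d/64}b^2$.
\end{proof}

\subsection{Bounding the clustering coefficient}

It remains to account for the weights.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $L>1$ by $L^{\beta+2}=e^{d/64}$, so that
\[
  L^4e^{-d/64}=L^{2-\beta}=e^{-cd}.
\]
Call a vertex \emph{heavy} if its weight exceeds $Lw_0$, and put $b=\lambda L^2w_0^2/n$. Since $4^dL^2\le4^de^{d/128}\le e^{1.4d}\le n^{0.7}$, we have $b\le4^{-d}$ as soon as $n^{0.3}\ge\lambda w_0^2$. Let $B$ be the ball of volume $b$. If two adjacent vertices are not heavy, then the difference of their positions lies in $B$.

Fix a vertex $v$. We have $\CC_G(v)\le1$, and $\CC_G(v)=0$ unless $v$ lies in a triangle. If it does, then at least one of the following events occurs.
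\begin{enumerate}
\item[(i)] The vertex $v$ is heavy. By \eqref{eq:pareto}, this has probability $L^{1-\beta}\le e^{-cd}$.
\item[(ii)] The vertex $v$ has a heavy neighbour $u$. By a union bound over $u$ and \eqref{eq:pareto}, this has probability at most
\[
  n\,\E\Big[\frac{\lambda w_vw_u}{n}\,\one(w_u>Lw_0)\Big]=\lambda m^2L^{2-\beta}=\lambda m^2e^{-cd}.
\]
\item[(iii)] The positions of $v$ and of two other vertices have all their pairwise differences in $B$. By a union bound and Lemma~\ref{lem:triangle}, this has probability at most
\[
  n^2e^{-d/64}b^2=\lambda^2w_0^4L^4e^{-d/64}=\lambda^2w_0^4e^{-cd}.
\]
\end{enumerate}
Hence $\E[\CC(G)]=\E[\CC_G(v)]\le Ce^{-cd}$ with $C=1+\lambda m^2+\lambda^2w_0^4$.

By Lemma~\ref{lem:variance}, there is a positive sequence $\varepsilon_n\to0$ with $\Var[\CC(G)]\le\varepsilon_n^3$ for all $d$ and $p$. Chebyshev's inequality gives the second claim. The final statement follows because $Ce^{-cd}\le e^{-cd/2}$ for all large $d$, and because $d=o(\log n)$ implies $d\le\frac12\log n$ for all large $n$.
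\end{proof}

\end{document}
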